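# When short noise-free fragments estimate a covariance as well as complete curves

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study covariance estimation when each of $n$ independent curves is seen only on a short interval. We first show that identifiability does not require smoothness. Let $K=\sum_r\lambda_r f_r\otimes f_r$, where the $\lambda_r\ge0$ are summable and the $f_r$ are independent copies of a continuous centred Gaussian process with infinite rank on every interval. Then $K$ is almost surely determined by its values on any diagonal band. We next consider noise-free fragments, under a fourth moment ratio condition and a design that covers each of a fixed chain of overlapping windows with a positive fraction of the sample. We construct an estimator with error $O_P\{n^{-1/2}+e(cn)\}$, where $e(q)$ is a penalised error for predicting a curve from a fragment with about $q$ degrees of freedom. This rate is minimax over classes defined by polynomial bounds on $e$. If $e(q)=o(q^{-1/2})$, the estimator is within $o_P(n^{-1/2})$ of the sample covariance of the $n$ complete curves. This holds for mean-square analytic processes, and for almost every $K$ above when $\sum_r r^{1/2}\lambda_r<\infty$.

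**Keywords:** generic identifiability, incomplete functional data, linear predictability, minimax rate, ridge regression.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent copies of a random curve $X$ on $\mathcal I=[0,1]$, and suppose that $X_i$ is recorded only on a short interval $\mathcal I_i$. The covariance function $K$ can then be estimated directly only near the diagonal. Two questions arise. How special must $K$ be for the rest of it to be recoverable? And how much accuracy is lost by not seeing the complete curves?

Descary and Panaretos (2019) assumed finite rank and analytic eigenfunctions. Delaigle, Hall, Huang and Kneip (2021), henceforth DHHK, replaced this by linear predictability of one fragment from another, which they verified for finite rank and for very smooth processes. Their estimator has rate $n^{-1/2}$ when prediction is exact with bounded coefficients. Under approximate predictability, which is their condition for infinite rank, they proved consistency without a rate. They also left open how often their conditions hold.

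Waghmare and Panaretos (2022) characterised unique completion from a finite union of diagonal squares, concluded that it is a very restrictive property, and treated estimation as a system of linear inverse problems. Zhang and Chen (2022) allowed a growing working rank, with a bound that exceeds $n^{-1/2}$ by a factor at least as large as that rank. Lin, Wang and Zhong (2021) studied basis expansions for sparse noisy data within a given identifiable family. Related work on low rank matrices includes Bishop and Yu (2014) and Zheng and Tang (2024).

We give a more favourable answer to both questions. On the first, identifiability is typical. It holds almost surely under Gaussian factor distributions for $K$, including ones that charge every neighbourhood of every covariance and produce nowhere differentiable curves of infinite rank. In polynomially decaying versions of this model we find the exact stability exponent, and it gets *worse* as the factors get smoother.

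On the second, nothing need be lost to first order. For noise-free fragments with bounded fourth moment ratios, a prediction error $e(q)=o(q^{-1/2})$ allows us to reproduce the complete-data sample covariance up to $o_P(n^{-1/2})$. We know of no earlier result of this kind for a nonparametric infinite rank covariance observed on a band. The exponent $1/2$ cannot be lowered uniformly over the corresponding classes.

Section 2 describes the estimator. It builds on ridge reconstruction (Kraus, 2015), iterated reconstruction (Kneip and Liebl, 2020), and sequential bias correction with cross-fitting (Bang and Robins, 2005; Chernozhukov et al., 2018). Section 3 treats identifiability. Section 4 gives the upper and lower bounds and a remark on noisy data. Proofs are in the appendix.

## 2 Model and methodology

### 2.1 Model and data

Write $\mu=EX$, $\tau=\operatorname{tr}K$, and $X^J$ for the restriction of $X$ to an interval $J$. We identify kernels with integral operators. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function or kernel, so for operators it is the Hilbert–Schmidt norm. We regard $L^2(J)$ as a subspace of $L^2(\mathcal I)$, and write $1_J$ for multiplication by the indicator of $J$. Covariance functions are continuous, although Theorem 3 does not use continuity.

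Partition $\mathcal I$ into consecutive intervals $J_1,\dots,J_Q$, called blocks, with $Q\ge2$. Put $W_k=J_k\cup J_{k+1}$. The $\mathcal I_i$ are independent of the curves, and we condition on them. We assume that the subjects are divided into groups $G_1,\dots,G_{Q-1}$ with

$$W_k\subset\mathcal I_i\ \text{ for } i\in G_k,\qquad N:=\min_k|G_k|. \tag{2.1}$$

For example, let the $\mathcal I_i$ be i.i.d. with length at least $\delta$, and let each interval of length $\delta$ be covered with positive probability. Take $Q\geq 3/\delta$ equal blocks, and allocate each subject at random to a window $W_k$ that it covers. Then $N/n$ is bounded away from zero with probability tending to one.

For estimation we assume that, for some known $B\ge3$,

$$E\langle X-\mu,v\rangle^4\le B\langle v,Kv\rangle^2\quad\text{for all }v\in L^2(\mathcal I). \tag{2.2}$$

This holds for Gaussian processes, and for processes whose principal component scores are independent with bounded kurtosis. It can fail for nonlinear models such as (3.12) of DHHK.

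### 2.2 Completing the curves and correcting their covariance

Set

$$m=\lfloor N/12\rfloor,\qquad c_0=(2048B)^{-1},\qquad m_0=\lfloor c_0m/Q\rfloor .$$

The constants are chosen for ease of proof. Split each group as evenly as possible into a training half and an evaluation half. From the training half of $G_k$, form $3m$ differences $U=(X_i-X_{i'})/\sqrt2$ of disjoint pairs, and divide them into three batches of size $m$.

*Step 1: local regressions.* Let $J$ be either block of $W_k$, and $J'$ the other. Let $\mathcal V$ be the span of $m_0$ of the fragments $U^J$ in the first batch, and put

$$\hat\kappa=\frac{2}{m_0m}\sum_{U\in\text{second batch}}\operatorname{dist}^2(U^J,\mathcal V). \tag{2.3}$$

On the third batch, minimise $m^{-1}\sum\|U^{J'}-\ell U^J\|^2+\hat\kappa\|\ell\|^2$ over kernels $\ell$. If $\hat\kappa=0$, take the solution of minimum norm. This gives one regression in each direction between every two neighbouring blocks.

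*Step 2: completion.* Define the linear operator $R_k$ on $L^2(\mathcal I)$ as follows. It keeps a function on $J_k$, and fills in all other blocks by applying the fitted regressions successively outwards from $J_k$. Thus

$$R_k=R_k1_{J_k},\qquad 1_{J_k}R_k=1_{J_k}. \tag{2.4}$$

*Step 3: correction.* Let $w_k$ be the proportion of the evaluation subjects that belong to $G_k$. With $1_{\le k}=1_{J_1\cup\dots\cup J_k}$, put

$$A_k=(w_1+\dots+w_k-1_{\le k})(R_{k+1}-R_k),$$

$$\Psi(C_1,\dots,C_{Q-1})=\sum_{k=1}^{Q-1}\big(w_kR_kC_kR_k^*+A_kC_kR_k^*+R_kC_kA_k^*\big). \tag{2.5}$$

Evaluate (2.5) with $C_k$ the unbiased sample covariance of the evaluation half of $G_k$. By (2.4), only its restriction to $W_k\times W_k$ is needed. The first term is the covariance of the completed curves. The other two correct its bias, using the disagreement between two completions of the same subject.

Finally, exchange the two halves and repeat. Average the two results in proportion to the numbers of evaluation subjects, and set any negative eigenvalues to zero. This is our estimator $\tilde K$. It requires no knowledge of the rank, smoothness or eigenvalues of $K$.

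For an evaluation subject $i\in G_k$, we also define the completed curve $\tilde X_i=\hat\mu+R_k(X_i-\bar X)$. Here $\bar X$ is the mean of that subject's half-group. On each block, $\hat\mu$ is the mean of all curves that cover the block.

## 3 Identifiability

### 3.1 Basic setup

Let $K_J$ be the covariance operator of $X^J$, and let $T_J(q)$ be the sum of its eigenvalues after the $q$ largest.

**Definition 3.1.** For $\kappa\ge0$ and integers $q\ge1$, put

$$\mathcal E_J(\kappa)=\inf_{\ell\in L^2(\mathcal I\times J)}\Big\{E\|X-\mu-\ell(X-\mu)^J\|^2+\kappa\|\ell\|^2\Big\},\qquad e_J(q)=\mathcal E_J\{T_J(q)/q\}.$$

Write $\mathcal E=\max_k\mathcal E_{J_k}$ and $e=\max_ke_{J_k}$. For real $q\geq1$, let $e(q)=e(\lfloor q\rfloor)$.

These quantities depend only on $K$. The function $\mathcal E_J$ is concave, nondecreasing and continuous at zero, and $e_J(q)$ decreases to $\mathcal E_J(0)$. The penalty $T_J(q)/q$ allows at most $2q$ degrees of freedom, because

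$$\operatorname{df}_J(\kappa):=\operatorname{tr}\{K_J(K_J+\kappa)^{-1}\}\le2q\quad\text{whenever }\kappa\ge T_J(q)/q. \tag{3.1}$$

Definition 3.1 is an $L^2$ version of the $(D,\epsilon)$-predictability of DHHK. A predictor with norm $D$ and error $\epsilon$ gives $e_J(q)\le\epsilon^2+D^2T_J(q)/q$. Their Theorem 1 needs prediction in one direction only. We ask for it from every block, since we shall complete every subject.

**Example 1.** Let $(\theta_r,\phi_r)$ be the eigenpairs of $K$. Suppose, as in Proposition 1 of DHHK, that $\Phi_q^J=(\int_J\phi_r\phi_s)_{r,s\le q}$ is invertible, and put $D^2=\|(\Phi^J_q)^{-1}\|_{\rm op}\geq1$. Least squares extrapolation in the span of $\phi_1,\dots,\phi_q$ reproduces that span, and has rank $q$ and operator norm $D$. Since $T_J\le T_{\mathcal I}$, we obtain $e_J(q)\le5D^2\sum_{r>q}\theta_r$.

**Example 2.** Call $X$ *mean-square analytic* if $t\mapsto X(t)\in L^2(P)$ has a bounded holomorphic extension to a complex neighbourhood of $\mathcal I$. Then $e(q)$ decays geometrically.

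Indeed, polynomial approximation shows that $T_J(q)$ does so. Let $\varepsilon_t$ be the residual of the population ridge regression of $X(t)$ on $X^J$, and put $g_t(s)=\operatorname{Cov}\{\varepsilon_t,X(s)\}$. The normal equations give $\mathcal E_J(\kappa)=\int g_t(t)\,dt$ and $\|g_t^J\|^2\le\kappa K(t,t)$. The $g_t$ are uniformly bounded and holomorphic, so their derivatives are bounded on $\mathcal I$ and $\sup_J|g_t|=O(\kappa^{1/3})$. The two-constants theorem then gives $\mathcal E_J(\kappa)=O(\kappa^c)$ for some $c>0$.

### 3.2 Main identifiability results

For $\mathcal S\subset\mathcal I^2$, define the distance minimised by the estimator of DHHK:

$$d_{\mathcal S}(L,K)^2=\iint_{\mathcal S}(L-K)^2+\int_{\mathcal I}\{L(t,t)-K(t,t)\}^2\,dt .$$

**Proposition 1.** *Suppose that $\mathcal S$ contains every $W_k\times W_k$. If $L$ and $K$ are covariance functions with $d_{\mathcal S}(L,K)\le\eta$, then*

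$$\|L-K\|\le CQ^3\{\mathcal E(\eta)+\eta\},$$

*where $\mathcal E$ is computed from $K$ and $C$ is absolute. In particular, if $e(q)\to0$, then $K$ is the only covariance function with its values on $\mathcal S$.*

To ask how often this happens, we need a distribution for $K$. Let $f$ be a centred Gaussian process with continuous paths, whose covariance $\Gamma$ has infinite rank on every subinterval. Let $f_1,f_2,\dots$ be independent copies of $f$, let $\lambda_r\ge0$ be summable, and put

$$K(s,t)=\sum_{r=1}^\infty\lambda_rf_r(s)f_r(t),\qquad \Lambda(p)=\sum_{r>p}\lambda_r. \tag{3.2}$$

The series converges uniformly almost surely, since $E\sup_t f(t)^2<\infty$. Factor priors of this general form are used in Bayesian functional data analysis (Montagna et al., 2012).

Suppose that all $\lambda_r>0$ and that $f$ is Brownian motion with an independent standard normal starting value. Then $K$ has infinite rank almost surely. Its law charges every uniform neighbourhood of every covariance function: finitely many factors can approximate a truncated Mercer expansion, while the independent remainder is small. Moreover, for almost every $K$ the Gaussian curves $\sum_r\lambda_r^{1/2}\xi_rf_r$ are nowhere differentiable. This follows from Fubini's theorem, because given the standard normal scores $\xi_r$ the sum is a multiple of a copy of $f$.

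**Theorem 1.** *Let $K$ be given by (3.2).*

*a) For every interval $J$, however short, and every integer $p\ge1$,*

$$E\,e_J(10p)\le4\,\Lambda(p)\,E\|f\|^2 .$$

*b) Almost surely, every covariance function that agrees with $K$ on some neighbourhood of the diagonal equals $K$.*

*c) If $\sum_rr^{1/2}\lambda_r<\infty$, then for each fixed partition, $e(q)=o(q^{-1/2})$ almost surely.*

Neither the smoothness of $f$ nor the length of $J$ enters the bound in (a). The theorem concerns almost every $K$ under (3.2). Particular covariances, such as $\min(s,t)$, remain unidentifiable.

Smoothness does affect stability. For the band $\mathcal S=\{|s-t|\le\delta\}$, define

$$\omega_K(\eta)=\sup\{\|L-K\|: L\text{ is a covariance function and }d_{\mathcal S}(L,K)\le\eta\}.$$

**Theorem 2.** *In (3.2), suppose that $\lambda_r\asymp r^{-a}$, and that on each subinterval the $j$th eigenvalue of $\Gamma$ is of exact order $j^{-b}$, where $a,b>1$. Let $0<\delta<1/4$ and $J^*=[1/2-2\delta,1/2+2\delta]$. Suppose that $\operatorname{Var}\{f(t)\mid f^{J^*}\}>0$ for some $t$ on each side of $J^*$. Then, almost surely,*

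$$\omega_K(\eta)=\eta^{(a-1)/(a+b-1)+o(1)}\qquad\text{as }\eta\to0.$$

Brownian motion integrated $k$ times satisfies these conditions with $b=2k+2$. For fixed weights, smoother factors therefore make extrapolation harder.

These results also supply rates for the estimator of DHHK. Suppose that their pilot estimator has error $O_P(\eta_n)$ in $d_{\mathcal S}$, and that their class of continuous fitted covariances contains one within $O(\eta_n)$ of $K$. By the triangle inequality, the fit is within $O_P(\eta_n)$ of $K$ in $d_{\mathcal S}$. By Proposition 1, its error on the whole square is $O_P\{\mathcal E(\eta_n)+\eta_n\}$. This also applies to pilots computed from sparse noisy data.

## 4 Theoretical properties of the estimator

Let $K_n$ be the unbiased sample covariance of the $n$ complete curves, which cannot be computed from the data.

**Theorem 3.** *Assume (2.1) and (2.2), and that the fragments are observed without noise. There are $c,C>0$, depending only on $B$, for which the following holds. If $N\ge CQ$ and $e_N=e(cN/Q)$, there is an event $\Omega$ with $P(\Omega)\ge1-CQ^2/N$ such that*

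$$E\big(\|\tilde K-K_n\|1_\Omega\big)\le C\Big\{Q^3e_N+\Big(\frac{Q^3\tau e_N}{N}\Big)^{1/2}+\frac{Q\tau}{n}\Big\}, \tag{4.1}$$

$$\max_i E\big(\|\tilde X_i-X_i\|^21_\Omega\big)\le C\big(Q^2e_N+\tau/N\big). \tag{4.2}$$

The bound (3.4) of DHHK multiplies the norms of successive predictors. No such product appears here, although the fitted regressions may have diverging norms. The reason is that each regression is almost a contraction in the norm given by the variance under $K$; see Lemma 5.

**Corollary 1.** *Under the assumptions of Theorem 3, fix the partition and the law of $X$, and let $N/n$ be bounded away from zero. Then, for some $c>0$,*

$$\|\tilde K-K\|=O_P\{n^{-1/2}+e(cn)\}.$$

*If $e(q)=o(q^{-1/2})$, then*

$$n^{1/2}\|\tilde K-K_n\|\to0\quad\text{in probability}. \tag{4.3}$$

*In particular, (4.3) holds if $X$ is mean-square analytic. It also holds for almost every $K$ in (3.2) with $\sum_r r^{1/2}\lambda_r<\infty$, and every process with that covariance satisfying (2.2).*

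This follows from (4.1), Example 2, Theorem 1(c) and $\|K_n-K\|=O_P(n^{-1/2})$. Under (4.3), $n^{1/2}(\tilde K-K)$ has the same Gaussian limit as in the complete-data problem. The classical limit laws for simple nonzero eigenvalues and their eigenfunctions (Dauxois, Pousse and Romain, 1982) therefore hold unchanged.

For instance, take Brownian factors and $\lambda_r=r^{-2}$. By Theorem 2, knowing only that a fit is within $n^{-1/2}$ of $K$ on a narrow band guarantees no better than $n^{-1/6+o(1)}$ on the square. Yet $\tilde K$ attains $n^{-1/2}$, with the complete-data limit law.

The term $e(cn)$ cannot be removed. For a nonincreasing sequence $e_*$ in $(0,1]$, let $\mathcal K(e_*)$ be the class of covariance functions with $\operatorname{tr}K\le1$ and $e(q)\le e_*(q)$ for all integers $q\geq1$.

**Theorem 4.** *Suppose that the curves are centred Gaussian and that all fragments have length at most $\delta<1$. There is an absolute $c>0$ such that, for every $n$ and every estimator $\hat K$ based on the noise-free fragments,*

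$$\sup_{K\in\mathcal K(e_*)}P_K\big[\|\hat K-K\|\ge c\{n^{-1/2}+e_*(n)\}\big]\ge1/3 .$$

The bound (4.1) is uniform over $\mathcal K(e_*)$. For designs as in Corollary 1 and Theorem 4, and $e_*(q)=q^{-\alpha}$, the minimax rate in probability is therefore exactly $n^{-\min(\alpha,1/2)}$. The estimator $\tilde K$ attains it without knowing $\alpha$.

**Remark 1.** Exact observation can be relaxed. Suppose that we record fragments of i.i.d. approximations $Y_i$ which satisfy (2.2) and $E\|Y_i-X_i\|^2\le\nu$. These could be bin averages of noisy measurements on a dense grid. Then $T^Y_J(q)\le2T_J(q)+2\nu$. The triangle inequality and subadditivity of $\mathcal E_J$ give

$$e^Y(q)\le3\nu+3e(q)+6\mathcal E(\nu),\qquad E\|K_n^Y-K_n\|\le2(\tau\nu)^{1/2}+\nu .$$

So (4.3) persists if, in addition, $\nu=o(n^{-1})$ and $\mathcal E(\nu)=o(n^{-1/2})$. In Example 2, and in Theorem 2 with $a>3/2$, it suffices that $\nu\le n^{-C}$ for a large enough $C$; see (A.4). We do not claim (4.3) for sparse designs.

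## Appendix: Proofs

### A.1 The bias correction

**Lemma 1.** *Let $R_1,\dots,R_Q$ be bounded operators satisfying (2.4), and let $w_1,\dots,w_{Q-1}\ge0$ sum to one. For a covariance $L$, put $E_k=I-R_k$, $\rho_k(L)=\|E_kL^{1/2}\|$ and $\Psi(L)=\Psi(L,\dots,L)$. Then*

$$E_k=\sum_{j=1}^{Q-1}\big(\mathbf 1\{k\le j\}-1_{\le j}\big)(R_{j+1}-R_j), \tag{A.1}$$

*and $\|\Psi(L)-L\|\le5\sum_{k=1}^Q\rho_k(L)^2$.*

*Proof.* Multiplied on the left by $1_{J_l}$, the sum in (A.1) telescopes to $1_{J_l}(R_l-R_k)=1_{J_l}E_k$. This proves (A.1). Averaging it with weights $w_k$ gives $\sum_kw_kE_k=\sum_kA_k$.

Substitute $R_k=I-E_k$ in (2.5). By the last identity the first-order terms cancel, leaving

$$\Psi(L)-L=\sum_k\big(w_kE_kLE_k^*-A_kLE_k^*-E_kLA_k^*\big).$$

The multiplier in $A_k$ has absolute value at most one, and $R_{k+1}-R_k=E_k-E_{k+1}$. Hence $\|A_kL^{1/2}\|\le\rho_k+\rho_{k+1}$. The norm of the last display is thus at most $\sum_{k<Q}\{\rho_k^2+2\rho_k(\rho_k+\rho_{k+1})\}\le5\sum_k\rho_k^2$. ∎

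### A.2 Proof of Proposition 1

Let $\eta>0$ and $e'>\mathcal E(\eta)$. For each block choose $\ell_k$ with penalised error at most $e'$, so that $\|\ell_k\|\le D:=(e'/\eta)^{1/2}$. Put $R_k=1_{J_k}+(I-1_{J_k})\ell_k1_{J_k}$, and take any weights $w_k$. Then $\rho_k(K)^2\le e'$.

Let $M=R_{k+1}-R_k$. Then $\operatorname{tr}(MKM^*)\le4e'$. Also $M^*M=1_{W_k}+H$, where $H$ is a kernel supported on $W_k\times W_k$ with $\|H\|\le4D+4D^2$. Using both terms of $d_{\mathcal S}$,

$$\operatorname{tr}\{M(L-K)M^*\}\le(1+2D)^2\eta\le2\eta+8e'.$$

Thus $\|ML^{1/2}\|^2\le12(e'+\eta)$, and (A.1) gives $\rho_k(L)^2\le12Q^2(e'+\eta)$.

Lemma 1 now bounds both $\|\Psi(K)-K\|$ and $\|\Psi(L)-L\|$ by $60Q^3(e'+\eta)$. Since $\|R_k\|_{\rm op}\le1+D$ and $\Psi$ uses only values in $\mathcal S$,

$$\|\Psi(L)-\Psi(K)\|\le5Q(1+D)^2\eta\le10Q(e'+\eta).$$

Add the three bounds and let $e'\downarrow\mathcal E(\eta)$. The case $\eta=0$ follows by letting $\eta\downarrow0$. ∎

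### A.3 Proof of Theorem 1

Let $(\gamma_j,\psi_j)$ be the nonzero eigenpairs of $\Gamma_J$, and put $\kappa_p=(9p)^{-1}\sum_{j>9p}\gamma_j>0$. The next lemma builds a predictor that is exact on the first $p$ factors. Its use of an inverse Wishart moment follows the analysis of Gaussian sketches in Halko, Martinsson and Tropp (2011).

**Lemma 2.** *There is a kernel $\ell$, depending only on $f_1,\dots,f_p$, such that $\ell f_r^J=f_r$ for $r\le p$ and*

$$E\|\ell\,\Gamma_J^{1/2}\|^2+\kappa_pE\|\ell\|^2\le E\|f\|^2.$$

*Proof.* Write $f_r^J=\sum_j\gamma_j^{1/2}z_{jr}\psi_j$. The vectors $z_j=(z_{j1},\dots,z_{jp})^T$ are independent $N(0,I_p)$.

Put $a_j=\gamma_j/(\gamma_j+\kappa_p)$. If $\gamma_{9p}\ge\kappa_p$, the first $9p$ of the $a_j$ are at least $1/2$. Otherwise $a_j\ge\gamma_j/(2\kappa_p)$ for all $j>9p$. In either case $\sum_ja_j\ge9p/2>2p+2$.

Let $G=\sum_ja_jz_jz_j^T$, which is almost surely invertible. Its entries are $\langle f_r^J,(\Gamma_J+\kappa_p)^{-1}f_s^J\rangle$. With $F(t)=(f_1(t),\dots,f_p(t))^T$, define

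$$(\ell x)(t)=F(t)^TG^{-1}\big(\langle f_r^J,(\Gamma_J+\kappa_p)^{-1}x\rangle\big)_{r\le p}.$$

Then $\ell f_r^J=f_r$ for $r\le p$, and $\|\ell(\Gamma_J+\kappa_p)^{1/2}\|^2=\int F(t)^TG^{-1}F(t)\,dt$. It suffices to bound the mean of the integrand by $\Gamma(t,t)$.

Choose a finite $M$ with $\sum_{j\le M}a_j\ge2p+2$, and put $G'=\sum_{j\le M}a_jz_jz_j^T\preceq G$. Gaussian regression gives $F(t)=\sum_{j=0}^Mb_jz_j$, where $z_0\sim N(0,I_p)$ is independent of $z_1,\dots,z_M$ and $\sum_j b_j^2=\Gamma(t,t)$. Let $G'_j$ be $G'$ without its $j$th term, with $G_0'=G'$. Then

$$E\,z_j^T(G')^{-1}z_j\le E\,z_j^T(G_j')^{-1}z_j=E\operatorname{tr}(G_j')^{-1}.$$

The weights in $G_j'$ lie in $[0,1]$ and sum to at least $2p+1$. They therefore dominate a convex combination of zero–one vectors with exactly $2p+1$ ones. The trace of the inverse is convex and decreasing on positive definite matrices. So $E\operatorname{tr}(G_j')^{-1}$ is at most the mean trace of an inverse Wishart matrix of dimension $p$ with $2p+1$ degrees of freedom, which is $p/\{(2p+1)-p-1\}=1$.

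The cross terms $z_i^T(G')^{-1}z_j$, $i\ne j$, have mean zero by the symmetry $z_j\mapsto-z_j$. Hence $E\,F(t)^TG^{-1}F(t)\le\sum_jb_j^2=\Gamma(t,t)$. ∎

Under $K$, the prediction error of this $\ell$ is $\sum_{r>p}\lambda_r\|f_r-\ell f_r^J\|^2$. The factors in this sum are independent of $\ell$, so its mean is at most

$$2\Lambda(p)\big(E\|f\|^2+E\|\ell\,\Gamma_J^{1/2}\|^2\big).$$

The span of $f_1^J,\dots,f_p^J,\psi_1,\dots,\psi_{9p}$ has dimension at most $10p$. By optimality of principal components,

$$T_J(10p)\le T':=\sum_{r>p}\lambda_r\sum_{j>9p}\langle f_r^J,\psi_j\rangle^2,\qquad ET'=9p\,\kappa_p\Lambda(p). \tag{A.2}$$

Since $T'$ is independent of $\ell$, the penalty $T_J(10p)\|\ell\|^2/(10p)$ has mean at most $\kappa_p\Lambda(p)E\|\ell\|^2$. Lemma 2 now gives (a). The same calculation with a nonrandom penalty gives

$$E\,\mathcal E_J\{\kappa_p\Lambda(p)\}\le4\Lambda(p)E\|f\|^2. \tag{A.3}$$

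By (a) and monotonicity, $e_J(q)\to0$ almost surely, simultaneously for all $J$ with rational endpoints. Every neighbourhood of the diagonal contains all $W_k\times W_k$ for a sufficiently fine equal partition. Proposition 1 gives (b).

For (c), note that $\sum_j2^{j/2}\Lambda(2^j)\le C\sum_rr^{1/2}\lambda_r<\infty$. By (a), $\sum_j2^{j/2}e(10\cdot2^j)$ is almost surely finite. Its terms tend to zero, and monotonicity of $e$ gives (c). ∎

### A.4 Proof of Theorem 2

Take $p=2^j$ throughout. We have $\Lambda(p)\asymp p^{1-a}$ and, on each interval, $\kappa_p\asymp p^{-b}$.

*Upper bound.* Fix a partition. By (A.3), Markov's inequality and the Borel–Cantelli lemma, almost surely $\mathcal E(cp^{1-a-b})\le j^2p^{1-a}$ for all large $j$. By monotonicity,

$$\mathcal E(\eta)\le\eta^{(a-1)/(a+b-1)+o(1)}. \tag{A.4}$$

Apply Proposition 1 with blocks of length at most $\delta/2$.

*Lower bound.* Write $J=J^*$ and $x(t)=(\lambda_r^{1/2}f_r(t))_r$. For a square summable sequence $y$, put $g_y(t)=\langle y,x(t)\rangle$. The quadratic form $y\mapsto\|g_y^J\|^2$ has the same nonzero eigenvalues as $K_J$. It is therefore at most $p^{-1}T_J(10p)\|y\|^2$ on a subspace of codimension $11p$.

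Within that subspace choose a $p$-dimensional space $\mathcal H$ of vectors supported on the first $12p$ coordinates. This choice depends only on the fragments $f_r^J$. By (A.2) and Borel–Cantelli, almost surely for large $j$,

$$\|g_y^J\|^2\le j^2p^{1-a-b}\|y\|^2\quad\text{for all }y\in\mathcal H .$$

By mean-square continuity, there are unit functions $v_1,v_2$, supported to the left and right of $J$ respectively, with $\operatorname{Var}(\langle f,v_i\rangle\mid f^J)>0$. Let $h_i$ be the projection of $\int v_i(t)x(t)\,dt$ on $\mathcal H$. Given all the $f_r^J$, it is Gaussian with covariance at least $cp^{-a}I_p$.

Anderson's (1955) inequality says that shifting a centred Gaussian vector cannot increase the probability of a centred ball. Hence

$$P(\|h_i\|^2\le cp^{1-a}/2)\le P(\chi_p^2\le p/2)\le8/p,$$

which is summable in $j$. Choose unit vectors $y_i=\pm h_i/\|h_i\|$ with $\langle y_1,y_2\rangle\ge0$. Put $y=(y_1+y_2)/2$ and $g=g_y$. Then $\|y\|\le1$ and $|\langle g,v_i\rangle|\ge\|h_i\|/2$.

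Let $\chi$ be continuous, with $|\chi|\le1$ and $\chi(t)=\operatorname{sign}(t-1/2)$ outside a small neighbourhood of $1/2$. Since $\|y\|\le1$, the kernel $K-g\otimes g$ is positive semidefinite. So

$$L=K-g\otimes g+(\chi g)\otimes(\chi g)$$

is a covariance function. On $\mathcal S$, the difference $L-K$ vanishes outside $J\times J$, and so has norm at most $2\|g^J\|^2$. The diagonal term of $d_{\mathcal S}$ tends to zero as the neighbourhood shrinks. Almost surely, for large $j$ we may thus arrange that $d_{\mathcal S}(L,K)\le3j^2p^{1-a-b}$, while

$$\|L-K\|\ge|\langle v_1,(L-K)v_2\rangle|=2|\langle g,v_1\rangle\langle g,v_2\rangle|\ge c'p^{1-a}.$$

Monotonicity of $\omega_K$ completes the proof. ∎

### A.5 Proof of Theorem 3

The differences $U$ are centred, have covariance $K$, and satisfy (2.2) because $B\ge3$. By Minkowski's inequality, for every bounded operator $A$,

$$E\|AU\|^4\le B\,(E\|AU\|^2)^2. \tag{A.5}$$

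Fix a block $J$. Write $\Sigma=K_J$, and write $\hat\Sigma$ for the average of $U^J\otimes U^J$ over the sample in use. A zero penalty occurs in the arguments below only when $\Sigma$ has finite rank. In that case we work on the range of $\Sigma$ and use Moore–Penrose inverses.

The next lemma is a lower isometry bound of the type studied by Koltchinskii and Mendelson (2015) and Oliveira (2016).

**Lemma 3.** *For a sample of size $s$ with $\operatorname{df}_J(\kappa)\le2c_0s$, we have $\hat\Sigma+\kappa\succeq(\Sigma+\kappa)/2$ with probability at least $1-\exp\{-s/(32B^2)\}$.*

*Proof.* Put $Z=(\Sigma+\kappa)^{-1/2}U^J$ and $\varphi(x)=\min(x^2,B)$. We have $x^2-\varphi(x)\le x^4/(4B)$. So for $\|v\|\le1$, replacing $\langle Z,v\rangle^2$ by $\varphi(\langle Z,v\rangle)$ lowers its mean by at most $1/4$. Let

$$\Delta=\sup_{\|v\|\le1}\Big\{E\varphi(\langle Z,v\rangle)-s^{-1}\sum_{i=1}^s\varphi(\langle Z_i,v\rangle)\Big\}.$$

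The function $\varphi$ is $2\sqrt B$-Lipschitz, and $E\|Z\|^2=\operatorname{df}_J(\kappa)$. Symmetrisation and contraction give $E\Delta\le4\{B\operatorname{df}_J(\kappa)/s\}^{1/2}\le1/8$. The bounded differences inequality, with increments $B/s$, gives $\Delta\le1/4$ with the stated probability. On that event, $\Sigma-\hat\Sigma\preceq(\Sigma+\kappa)/2$. ∎

Put $q=\lfloor c_0m_0\rfloor$. If $N\ge CQ$, then $q\ge cN/Q\ge1$.

**Lemma 4.** *With probability at least $1-\exp\{-m_0/(32B^2)\}-4B/m$,*

$$T_J(m_0)/m_0\le\hat\kappa\le T_J(q)/q .$$

*Proof.* Let $P_\perp$ be the projection on the orthogonal complement of $\mathcal V$, and put $D_{\mathcal V}=\operatorname{tr}(P_\perp\Sigma)$. Since $\dim\mathcal V\le m_0$, we have $D_{\mathcal V}\ge T_J(m_0)$.

Apply Lemma 3 to the $m_0$ fragments that span $\mathcal V$, with $\kappa=T_J(q)/q$. This is allowed by (3.1). On the resulting event,

$$P_\perp\preceq\kappa(\hat\Sigma+\kappa)^{-1}\preceq2\kappa(\Sigma+\kappa)^{-1},$$

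so $D_{\mathcal V}\le2\kappa\operatorname{df}_J(\kappa)\le4T_J(q)$. If $\kappa=0$, the event gives $D_{\mathcal V}=0$ directly.

By (A.5) and Chebyshev's inequality, the average squared distance in (2.3) lies in $[D_{\mathcal V}/2,3D_{\mathcal V}/2]$ with conditional probability at least $1-4B/m$. Then $D_{\mathcal V}/m_0\le\hat\kappa\le3D_{\mathcal V}/m_0$. The claim follows because $12q\le m_0$. ∎

Now condition on such a value $\kappa=\hat\kappa$. By (3.1), $\operatorname{df}_J(\kappa)\le2m_0$. Let $\hat K$ be the average of $U\otimes U$ over the *complete* curves of the third batch, and define

$$P=(\Sigma+\kappa)^{-1}1_JK,\qquad \hat P=(\hat\Sigma+\kappa)^{-1}1_J\hat K .$$

The regression fitted in Step 1 is $(\hat P1_{J'})^*$. Let $\Pi=\hat P$ on the event of Lemma 3 for this batch, and $\Pi=P$ otherwise.

For a bounded operator $V$, write $|V|=\|K^{1/2}V\|$, so that $|V|^2=E\|V^*(X-\mu)\|^2$. Since $P^*$ attains the infimum in Definition 3.1,

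$$|I-P|^2\le\mathcal E_J(\kappa)\le e(q)\le e_N. \tag{A.6}$$

**Lemma 5.** *For every nonrandom bounded $V$,*

$$E|\Pi V|^2\le(1+Q^{-1})|V|^2,\qquad E|(I-\Pi)V|^2\le4|(I-P)V|^2 .$$

*Proof.* The normal equations read $1_JK(I-P)=\kappa P$. Hence

$$|V|^2=|PV|^2+|(I-P)V|^2+2\kappa\|PV\|^2. \tag{A.7}$$

They also give $(\hat\Sigma+\kappa)(\hat P-P)=1_J(\hat K-K)(I-P)$. On the event of Lemma 3, the operator $\Sigma^{1/2}(\hat\Sigma+\kappa)^{-1}(\Sigma+\kappa)^{1/2}$ has operator norm at most 2. Therefore

$$|(\Pi-P)V|\le2\big\|(\Sigma+\kappa)^{-1/2}1_J(\hat K-K)(I-P)V\big\|.$$

The operator on the right is the centred average of $m$ independent copies of $Z\otimes V^*(I-P)^*U$, with $Z$ as in Lemma 3. By Cauchy–Schwarz and (A.5),

$$E|(\Pi-P)V|^2\le\frac{4B\operatorname{df}_J(\kappa)}m|(I-P)V|^2\le Q^{-1}|(I-P)V|^2 .$$

The second claim follows by the triangle inequality. For the first, $(E|\Pi V|^2)^{1/2}\le|PV|+Q^{-1/2}|(I-P)V|$, and we apply Cauchy–Schwarz and (A.7). ∎

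Let $\Omega$ be the event that Lemma 4, and Lemma 3 for the third batch, hold for every regression under both choices of the training half. Then

$$P(\Omega^c)\le CQ\{N^{-1}+\exp(-cN/Q)\}\le C'Q^2/N.$$

Consider one choice of the training half, and condition on penalties that satisfy Lemma 4. Replace every $\hat P$ by the corresponding $\Pi$, which changes nothing on $\Omega$.

*Error of the completion.* Let $\Pi_j$ and $P_j$ belong to the regression on $J_j$ in group $G_j$. For $l>k$ we have $(1_{J_l}R_k)^*=\Pi_k\cdots\Pi_{l-1}1_{J_l}$, and so

$$(1_{J_l}E_k)^*=\sum_{j=k}^{l-1}\Pi_k\cdots\Pi_{j-1}(I-\Pi_j)1_{J_l}.$$

The factors come from different groups and are independent. Apply Lemma 5 to each in turn, and use $(1+Q^{-1})^Q\le3$. This gives

$$E|(1_{J_l}E_k)^*|^2\le12Q\sum_{j=k}^{l-1}|(I-P_j)1_{J_l}|^2 .$$

The same argument applies to $l<k$, with the regressions in the opposite direction. Sum over $l$, using $\sum_l|V1_{J_l}|^2=|V|^2$ and (A.6). With $\rho_k=\rho_k(K)$ and $\rho^2=\sum_k\rho_k^2$, we obtain

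$$E\rho_k^2\le12Q^2e_N,\qquad E\rho^2\le12Q^3e_N. \tag{A.8}$$

Regard $\bar X$ as the mean of the complete curves in the half-group. Then $X_i-\tilde X_i=(\bar X-\hat\mu)+E_k(X_i-\bar X)$. The first term has mean square at most $C\tau/N$. The evaluation curves are independent of $E_k$, so (A.8) gives (4.2).

*Error of the covariance.* Condition on the training half. Regard $C_k$ as the sample covariance of the complete evaluation curves, which does not change $\Psi$. Then

$$\Psi(C_1,\dots,C_{Q-1})-\sum_kw_kC_k=\sum_k\big(A_kC_kR_k^*+R_kC_kA_k^*-w_kE_kC_kR_k^*-w_kC_kE_k^*\big). \tag{A.9}$$

The conditional mean of (A.9) is $\Psi(K)-K$, which has norm at most $5\rho^2$ by Lemma 1.

Each $C_k$ is an average, over orderings of its subjects, of means of at least $3m$ independent terms $U\otimes U$. By convexity and (A.5), for bounded $A$ and $A'$,

$$E\|A(C_k-K)A'^*\|^2\le\frac B{3m}\|AK^{1/2}\|^2\|A'K^{1/2}\|^2 .$$

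In each term of (A.9), one of these two norms is at most $\rho_k+\rho_{k+1}$, and the other is at most $\tau^{1/2}+\rho$. The groups are independent, so the conditional variance of (A.9) is at most $C\rho^2(\tau+\rho^2)/N$. Its conditional mean norm is thus at most $C\{\rho^2+(\tau\rho^2/N)^{1/2}\}$. By (A.8) and Jensen's inequality, this gives the first two terms of (4.1).

It remains to compare $K_n$ with the size-weighted average of the sample covariances of the $2(Q-1)$ half-groups. Put $X_i^\circ=X_i-\mu$. The sample covariance of $s\ge2$ subjects equals

$$\frac1s\sum_iX_i^\circ\otimes X_i^\circ-\frac1{s(s-1)}\sum_{i\ne j}X_i^\circ\otimes X_j^\circ ,$$

and the last term has root mean square norm at most $2\tau/s$. The first terms cancel in the comparison, leaving a mean error of at most $4Q\tau/n$.

Finally, removing negative eigenvalues is the projection on a closed convex cone that contains $K_n$. It cannot increase the distance to $K_n$. This proves (4.1). ∎

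### A.6 Proof of Theorem 4

It suffices to prove the bounds $cn^{-1/2}$ and $ce_*(n)$ separately. For the first, take curves that are constant in $t$, with variance $1/2$ or $1/2+cn^{-1/2}$. Both have $e\equiv0$, and the usual two-point argument for a normal variance applies.

For the second, we hide one factor behind $n$ others. A related obstruction, for regression with an unknown design covariance, appears in Verzelen and Gassiat (2018).

Choose $0<h<\min\{1/4,(1-\delta)/2,|J_1|,|J_Q|\}$. Let $u$ and $v$ be continuous unit functions supported in $[0,h]$ and $[1-h,1]$. No fragment meets both supports. For $g\in[-1,1]^n$, $0<\beta\le1/2$ and $\sigma^2=e_*(n)/5$, put

$$X^\pm(t)=\sigma\zeta\{u(t)\pm v(t)+\beta\}+\frac{\sigma}{2\sqrt n}\sum_{r=1}^n\xi_r(t^r+g_r),$$

where $\zeta,\xi_1,\dots,\xi_n$ are independent standard normal. Denote the covariance by $K^\pm_g$.

*Membership of the class.* The trace is at most $5\sigma^2=e_*(n)$. Taking $\ell=0$ shows that $e(q)\le e_*(q)$ for $q\le n$. Each block contains an interval on which $u=v=0$, and there the $n+1$ factors are linearly independent polynomials. So the curve is an exact linear function of its fragment on any block, and $e(q)=0$ for $q>n$. Thus $K_g^\pm\in\mathcal K(e_*)$.

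*Separation.* Both $\int|u|$ and $\int|v|$ are at most $\sqrt h<1/2$. Hence, for every $g$,

$$\pm\langle u,K_g^\pm v\rangle\ge\sigma^2\{(3/4)^2-1/4\}>\sigma^2/4 .$$

An estimate with error at most $\sigma^2/4$ therefore reveals the sign.

*Indistinguishability.* Give $g$ the uniform law on the cube, and let $P_\beta^\pm$ be the resulting laws of the data. At $\beta=0$ these laws coincide, as is seen by changing the sign of $\zeta_i$ for each subject whose fragment meets the support of $v$.

Condition on the vector $\zeta=(\zeta_i)$ and the $n\times n$ matrix $\Xi=(\xi_{ir})$, which is almost surely invertible. The data produced by $(\beta,g)$ are exactly those produced by $(0,\,g+2\beta\sqrt n\,\Xi^{-1}\zeta)$. The total variation distance between the uniform law and this translate of it tends to zero with $\beta$. By dominated convergence, $P_\beta^\pm\to P_0^\pm$ in total variation.

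For small $\beta>0$, the distance between $P_\beta^+$ and $P_\beta^-$ is thus at most $1/3$. Every rule for guessing the sign then fails with probability at least $1/3$ for some sign and some $g$. At that covariance, $\|\hat K-K\|>e_*(n)/20$ with probability at least $1/3$. ∎
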